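# Intermittent Stealth Attacks on the Smart Grid: Information Loss versus Probability of Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest loss of mutual information that a data injection attack can cause at a prescribed probability of detection is studied for linear Gaussian state estimation. The attack is independent of the state and the noise, but is otherwise arbitrary and has no power limit. The operator uses the most powerful test with false alarm probability $\alpha$, and the probability of detection must not exceed $\beta\in(\alpha,1)$. No Gaussian attack is optimal for this problem. For fixed $\alpha$ and $\beta$, as the information left by the best Gaussian attack tends to infinity, the best attacks leave a fraction $(1-\beta)/(1-\alpha)$ of it, uniformly in the signal-to-noise ratio (SNR). For a fixed system, fixed $\alpha$, and $\delta=(\beta-\alpha)/(1-\alpha)\to0$, Gaussian attacks remove $O(\delta)$ nats. The optimal loss is instead asymptotic to $\frac{s_1}{1+s_1}\delta\log\frac1\delta$, where $s_1$ is the largest SNR of an eigenmode. Whenever $s_1\ge1$ and $\delta\le1/2$, the optimal loss is determined up to a factor that depends only on $\alpha$.

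## I. Introduction

State estimation in power systems depends on measurements that an adversary may be able to alter. Data injection attacks were introduced in [1] and placed in a Bayesian setting in [2]. Sun, Esnaola, Perlaza and Poor [3] measure the damage through the mutual information between the state and the compromised measurements. They measure exposure through a Kullback–Leibler (KL) divergence, and show that the best Gaussian attack for the sum of the two has the covariance of the noiseless measurements. In [4] they weight the divergence, scale the attack down, and bound its probability of detection. The approach has been extended to learned [5], sparse [6] and decentralized [7] attacks. KL divergence is also the standard measure of stealth in stochastic control [8].

In [3]–[7] the divergence stands in for the probability of detection, and the attacks are Gaussian. The performance curves in [4], however, show mutual information against the probability of detection itself. This raises a question that does not appear to have been studied: what is the best such curve over all attack distributions?

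The closest results come from covert communication, where a square-root law holds [9]. Tahmasbi and Bloch [10] treat a missed-detection constraint for codes over binary-input channels. Yan et al. [11] show that the optimality of Gaussian signalling depends on the direction of the divergence, and leave the exact detection constraint unresolved. These works maximize the information carried by the hidden signal, whereas an attacker destroys information about a different signal. Intermittent strategies are also known. Hashemi, Murguia and Ruths [12] spend the alarm budget of a fixed chi-squared detector on arbitrarily large injections, with an attacker who reads the measurements. Two-level jamming appears in [13], and rare large inputs are the flash signals of [14]. The constructions below use these ideas. The main work lies in choosing the levels and proving matching converses for all attack distributions.

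This paper considers attacks of unlimited power that are independent of the state and the noise. Proposition 1 shows that every admissible Gaussian attack can be strictly improved. Theorem 1 gives the optimal curve for large systems at fixed $\alpha,\beta$, with a relative error that is uniform in the SNR. Theorem 2 estimates the optimal loss for every $\beta$. Its relative error vanishes as the unattacked information grows or $\beta\downarrow\alpha$, provided that $\alpha$ is fixed and the largest modal SNR stays bounded away from zero and infinity. It reveals up to three phases, and in the middle one the attack of [3] is asymptotically optimal when launched rarely and at full strength. Theorem 3 gives the order of the loss when $s_1\ge1$ and $\delta\le1/2$.

Section II describes the model, and Section III analyzes Gaussian attacks. Sections IV and V treat large systems and small probabilities of detection. Section VI gives an example, and Section VII concludes.

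## II. System Model

### A. Bayesian Measurement Model

As in [4], the compromised measurements are
$$Y_A^m=\mathbf HX^n+Z^m+A^m,$$
where $X^n\sim\mathcal N(0,\boldsymbol\Sigma_{XX})$, $Z^m\sim\mathcal N(0,\sigma^2\mathbf I)$ and $A^m$ are independent. Here the distribution of $A^m$ is arbitrary.

Let $s_1\ge\dots\ge s_p>0$, with $p\ge1$, be the nonzero eigenvalues of $\sigma^{-2}\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T}$. Projecting $A^m$ onto the range of this matrix increases neither the mutual information nor the probability of detection. This follows from data processing, because the measurements orthogonal to the range become independent noise. After rotation and scaling, the operator therefore observes $Y+A\in\mathbb R^p$, where
$$Y=V+Z,\qquad V\sim\mathcal N(0,\mathbf S),\qquad Z\sim\mathcal N(0,\mathbf I),\qquad \mathbf S=\operatorname{diag}(s_i).$$
Several snapshots, attacked with arbitrary memory, are covered by stacking them. Define
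$$\gamma_i=\frac1{1+s_i},\qquad \Delta_i=1-\gamma_i,\qquad q(a)=\frac12\sum_i\Delta_ia_i^2 .$$
Thus $\boldsymbol\Delta=\operatorname{diag}(\Delta_i)$ is the matrix of [4, Lemma 1]. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $U_1,U_2,\dots$ are independent standard Gaussian variables.

### B. Information and Probability of Detection

Write $\mathsf I(A)=I(V;Y+A)$ and $I_0=\mathsf I(0)=\frac12\sum_i\log(1+s_i)$. Fix $0<\alpha<\beta<1$. An attack is *admissible* if every test $\varphi:\mathbb R^p\to[0,1]$ with $\mathbb E\varphi(Y)\le\alpha$ satisfies $\mathbb E\varphi(Y+A)\le\beta$. The quantities of interest are
$$\mathsf I^\star=\inf_{A\text{ admissible}}\mathsf I(A),\qquad \mathsf L^\star=I_0-\mathsf I^\star .$$
Their counterparts for Gaussian attacks, with any mean and covariance, are $\mathsf I_G^\star$ and $\mathsf L_G^\star$. Set
$$\delta=\frac{\beta-\alpha}{1-\alpha},\qquad R=\log\frac1\delta .$$

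If $B$ is finite-valued and $(A,B)$ is independent of $(V,Z)$, the chain rule gives
$$I(V;Y+A\mid B)-H(B)\le\mathsf I(A)\le I(V;Y+A\mid B).\tag{1}$$
A *blackout* is an attack $\mathcal N(0,t\mathbf I)$ with $t\to\infty$, so that its information tends to zero. Any attack that vanishes with probability $1-\delta$ is admissible. Using a blackout with probability $\delta$ therefore gives
$$\mathsf L^\star\ge\delta I_0.\tag{2}$$

Let $A_0$ be Gaussian, let $\phi_1,\phi_2$ be the densities of $Z+A_0$ and $Y+A_0$, and put $j(a)=\mathbb E\log\phi_1(Z+a)-\mathbb E\log\phi_2(Y+a)$. If $A$ has finite second moments, then $\mathsf I(A)=h(Y+A)-h(Z+A)$, and hence
$$\mathsf I(A)=\mathbb Ej(A)+D(P_{Z+A}\|P_{Z+A_0})-D(P_{Y+A}\|P_{Y+A_0}).\tag{3}$$
For $A_0=0$ one has $j=I_0-q$.

Four standard results are used.

*Worst-case noise* [15]. The $V_i$ are independent, and Gaussian noise of a given variance is the worst for a Gaussian input. Thus, with $v_i=\gamma_i\mathbb EA_i^2$ and $f_i(\infty)=0$,
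$$\mathsf I(A)\ge F(v):=\sum_if_i(v_i),\qquad f_i(x)=\frac12\log\frac{1+x}{\gamma_i+x}.\tag{4}$$
Equality holds for $\mathcal N(0,\operatorname{diag}(v_i/\gamma_i))$, called the Gaussian attack with *profile* $v$.

*Donsker–Varadhan* [16]. If $\log g$ is bounded below and $\mathbb Eg(V,y)\le1+\varphi(y)$ for all $y$, where $0\le\varphi\le1$, then
$$\mathsf I(A)\ge\mathbb E\log g(V,Y+A)-\mathbb E\varphi(Y+A).\tag{5}$$

*Berry–Esseen* [17]. For independent centered $\xi_i$ of total variance one, the distribution function of $\sum\xi_i$ is uniformly within $C\sum\mathbb E|\xi_i|^3$ of the standard Gaussian distribution function $\Phi$. The constant $C$ is absolute.

*Prékopa* [18]. A convex function of a Gaussian vector has a log-concave distribution function.

## III. Limits of Gaussian Stealth Attacks

### A. Suboptimality

**Proposition 1.** *In every system, each admissible Gaussian attack $A_0$ satisfies $\mathsf I(A_0)>\mathsf I^\star$.*

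*Proof.* Let $\mathbf K$ be the covariance of $A_0$. The function $j$ in (3) is quadratic, with negative definite Hessian $(\mathbf I+\mathbf S+\mathbf K)^{-1}-(\mathbf I+\mathbf K)^{-1}$. Let $A_1$ equal $a$ with probability $\delta$ and zero otherwise. For large $\|a\|$ we have $\mathbb Ej(A_1)<\mathbb Ej(A_0)=\mathsf I(A_0)$.

Let $A$ use $A_1$ with probability $\epsilon$ and $A_0$ otherwise. It is admissible, being a mixture of admissible attacks. By (3) and $D\le\chi^2$,
$$\mathsf I(A)\le\mathsf I(A_0)-\epsilon\big[\mathsf I(A_0)-\mathbb Ej(A_1)\big]+\epsilon^2\chi^2(P_{Z+A_1}\|P_{Z+A_0}).$$
The last divergence is finite because $\mathbf I+\mathbf K\succeq\mathbf I$. A small $\epsilon$ gives the result. ∎

### B. Weak Gaussian Attacks

Define
$$G(d)=\min\{F(u):u\ge0,\ \|u\|^2\le2d^2\},\qquad J=G(1).\tag{6}$$
The quantity $J$ serves as the size of the system. If $k$ modes have an SNR above a fixed positive level, then $J$ grows at least linearly in $k$.

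**Lemma 1.** *For $d>0$, the minimizer in (6) is the positive solution of*
$$\lambda u_i(1+u_i)(\gamma_i+u_i)=\Delta_i,\tag{7}$$
*with $\lambda>0$ chosen so that $\|u\|^2=2d^2$. Put $w=u/(2d)$ and $\kappa=-G'(d)/G(d)$. Then:*

*(a) $\nabla F(u)=-\kappa G(d)w$, and $F(v)\ge G(d)e^{-\kappa(w^{\mathsf T}v-d)}$ for all $v\ge0$.*

*(b) $-xf_i'(x)\le\min\{\frac12,f_i(x)\}$, $\;d\kappa\le1$, and $G(d)\ge J/\max\{1,d\}$.*

*(c) For fixed $d$, $G(d)/J\to1$ along every sequence of systems with $J\to\infty$.*

*Proof.* Each $u_i$ is smooth in $\lambda$, has negative derivative, and decreases from $\infty$ to $0$. Equation (7) states that $\nabla F(u)=-\lambda u/2$, which is the optimality condition of the convex problem (6). Differentiation gives $G'(d)=-\lambda d$.

Since $f_i(x)=\frac12\int_{\gamma_i}^1(t+x)^{-1}dt$, the function $F$ is a positive combination of log-convex functions and is log-convex. The tangent plane of $\log F$ at $u$ gives (a).

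Put $y=(1+x)/(\gamma_i+x)\le1+1/x$. Then $f_i(x)=\frac12\log y$ and $-xf_i'(x)=\frac{x(y-1)}{2(1+x)}\le\frac12$. Since $(y-1)/\log y$ is increasing,
$$-xf_i'(x)\le\frac{f_i(x)}{(1+x)\log(1+1/x)}\le f_i(x).\tag{8}$$
Now $d\kappa G(d)=-\sum_iu_if_i'(u_i)$, so $d\kappa\le1$. Hence $dG(d)$ is nondecreasing, while $G$ is decreasing. This proves (b).

Suppose that $G=G(d)>1$. At most $2d^2\sqrt G$ indices have $u_i>G^{-1/4}$. Bounding their terms by $\frac12$ and the others by (8) gives
$$d\kappa\le\frac4{\log G}+\frac{d^2}{\sqrt G}.$$
By (b), $\kappa\to0$ uniformly for $d$ in compact subsets of $(0,\infty)$ as $J\to\infty$. Integration gives (c). ∎

The Gaussian attack with profile (7) has $D(P_{Y+A}\|P_Y)\le\|u\|^2/4=d^2/2$. By Pinsker's inequality,
$$\mathrm{TV}(P_{Y+A},P_Y)\le d/2.\tag{9}$$

### C. Probability of Detection

For $w\ge0$, write $\mathcal E_w(a)=\sum_iw_i\gamma_ia_i^2$.

**Lemma 2.** *(a) For fixed $a$, $\mathcal E_w(Y+a)$ is distributed as $\mathcal E_w(Y)+\Xi$, where $\Xi\ge0$ is independent of $Y$ and, for $\nu>0$,*
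$$\mathbb Ee^{-\nu\Xi}\le\exp\Big(-\frac{\nu\,\mathcal E_w(a)}{1+2\nu\max_iw_i}\Big).$$

*(b) There is $c>0$, depending only on $\alpha$, such that $\mathbb Ee^{-c\mathcal E_w(A)}\ge1-\delta$ for all admissible $A$ and all $w\ge0$ with $\|w\|^2=\frac12$.*

*(c) A test with false alarm probability $\alpha'$ detects an admissible attack with probability at most $(\alpha'+\delta)/\alpha$.*

*Proof.* (a) The Laplace transform of $w_i(U_i+b)^2$ is
$$(1+2\nu w_i)^{-1/2}\exp\Big(-\frac{\nu w_ib^2}{1+2\nu w_i}\Big).$$
The second factor is the transform of a compound Poisson variable with rate $b^2/2$ and exponential jumps of mean $2w_i$. Take $b=\sqrt{\gamma_i}\,a_i$ and sum over $i$.

(b) The variable $\mathcal E_w(Y)$ has variance one and a continuous log-concave distribution function $\Pi$. Let $\Pi(t)=1-\alpha$ and $\Pi(t')=1-\alpha/2$. Chebyshev's inequality gives $t'-t\le\sqrt{2/\alpha}+(1-\alpha)^{-1/2}$. The slope of $\log\Pi$ between $t$ and $t'$ is therefore at least some $\nu>0$ that depends only on $\alpha$. By concavity, $\Pi(t-x)\le(1-\alpha)e^{-\nu x}$ for $x\ge0$. Applying (a) to the test $\{\mathcal E_w>t\}$ gives
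$$1-\beta\le(1-\alpha)\,\mathbb Ee^{-c\mathcal E_w(A)},\qquad c=\frac{\nu}{1+2\nu}.$$

(c) The claim is trivial for $\alpha'>\alpha$. Otherwise, multiply the acceptance probability of the test by $(1-\alpha)/(1-\alpha')$ to obtain a test of level $\alpha$. Admissibility shows that the original test misses with probability at least $(1-\alpha')(1-\delta)\ge1-\alpha'-\delta$. ∎

**Proposition 2.** *With $d_+=((1-\delta)^{-2}-1)/(2c)$,*
$$G(d_+)\le\mathsf I_G^\star\le G(2(\beta-\alpha)),\qquad \mathsf L_G^\star\le d_+\|s\|/\sqrt2 .$$

*Proof.* The upper bound on $\mathsf I_G^\star$ follows from (9). For Gaussian $A$, $\mathcal E_w(A)$ is a sum of squares of independent Gaussian variables. The transform above and $e^{-x}\le(1+2x)^{-1/2}$ give
$$\mathbb Ee^{-c\mathcal E_w(A)}\le(1+2c\,\mathbb E\mathcal E_w(A))^{-1/2}.$$
Let $v_i=\gamma_i\mathbb EA_i^2$. By Lemma 2(b), $w^{\mathsf T}v\le d_+$ for all $w\ge0$ with $\|w\|^2=\frac12$. Hence $\|v\|\le\sqrt2d_+$, and (4) gives the lower bound. The last claim follows from the tangent bound $F(v)\ge I_0-\frac12s^{\mathsf T}v$. ∎

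## IV. Optimal Stealth Attacks on Large Systems

### A. The Optimal Trade-off

Let $z=\Phi^{-1}(1-\alpha)$ and $M(x)=\Phi(z-x)$. Let $\bar d>0$ solve $M(\bar d)=1-\beta$, and define
$$\Gamma=\min_{0\le d\le\bar d}\ \frac{1-\beta}{M(d)}\,G(d).\tag{10}$$

**Theorem 1.** *There are constants $C,J_0$, depending only on $\alpha$ and $\beta$, such that every system with $J\ge J_0$ satisfies*
$$\Big|\frac{\mathsf I^\star}{\Gamma}-1\Big|\le C\Big(\frac{\log J}{J}\Big)^{1/3}.$$
*A mixture of one Gaussian attack and a blackout achieves this accuracy.*

*Proof.* Put $\omega=(\log J/J)^{1/3}$, and take $J_0$ large. Implied constants depend only on $\alpha,\beta$. By Lemma 1(b), $G(d)\ge J/\max\{1,\bar d\}$ on $[0,\bar d]$, so that
$$\omega^{-2}\log(1/\omega)=O(\omega\,G(d)).\tag{11}$$

*Step 1: choice of a detector.* Let $d$ minimize $G/M$ on $[\omega,\bar d]$, and take $u,w,\kappa$ from Lemma 1. The number $\nu=-M'(d)/M(d)$ is bounded above and away from zero, and $(\log(G/M))'(d)=\nu-\kappa$. Thus $\kappa<\nu$ forces $d=\omega$, while $\kappa>\nu$ forces $d=\bar d$ and hence $\kappa\le1/\bar d$. Consequently $k=\max\{1,\kappa/\nu\}$ is bounded, and
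$$k=1\quad\text{or}\quad M(d)=1-\beta.\tag{12}$$

Define
$$\mathcal K=\{i:w_i\le\omega\},\qquad \mathcal E(a)=\sum_{i\in\mathcal K}w_i\gamma_ia_i^2,\qquad \psi(x)=e^{-\nu(x-d)}.$$
The detector thresholds the statistic $\mathcal E(y)-\sum_{i\in\mathcal K}w_i+N$, where $N$ is an independent centered Gaussian variable of variance $2\sum_{i\notin\mathcal K}w_i^2$.

*Step 2: the detection constraint.* Without attack, the statistic has mean zero and variance one. Apply Berry–Esseen after splitting $N$ into many small independent terms. The distribution function is within $O(\omega)$ of $\Phi$, and the threshold of level $\alpha$ is $z+O(\omega)$.

Log-concavity gives $M(x)\le M(d)\psi(x)$. By Lemma 2(a), the probability of missing a fixed $a$ is at most
$$\mathbb EM(\Xi)+O(\omega)\le M(d)e^{\nu d}e^{-\nu\mathcal E(a)/(1+2\nu\omega)}+O(\omega).$$
Since $e^{-x/(1+\epsilon)}\le e^{-x}+\epsilon$ for $x,\epsilon\ge0$, every admissible attack satisfies
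$$\mathbb E\psi(\mathcal E(A))\ge\frac{1-\beta}{M(d)}-O(\omega).\tag{13}$$

*Step 3: information at a given energy.* At most $\omega^{-2}$ indices lie outside $\mathcal K$, and each has $u_i\ge2\omega^2$. Using $f_i(x)\le\frac12\log(1+1/x)$, Lemma 1 and (11),
$$\sum_{i\notin\mathcal K}f_i(u_i)=O(\omega G(d)),\qquad \kappa\sum_{i\notin\mathcal K}w_iu_i=\sum_{i\notin\mathcal K}\frac{-u_if_i'(u_i)}{G(d)}=O(\omega).$$
Let $A'$ be any attack with $x=\mathbb E\mathcal E(A')<\infty$. Apply Lemma 1(a) with $v_i=\gamma_i\mathbb EA_i'^2$ on $\mathcal K$ and $v_i=u_i$ elsewhere. Since $\mathsf I(A')\ge\sum_{i\in\mathcal K}f_i(v_i)$ by (4), and $\kappa d\le1$,
$$\mathsf I(A')\ge G(d)\big[e^{-\kappa(x-d)}-O(\omega)\big]\ge G(d)\big[\psi(x)^k-O(\omega)\big].\tag{14}$$
The second step is an identity if $\kappa\ge\nu$. If $\kappa<\nu$, it follows from $d=\omega$ and $e^{-\kappa(x-d)}\ge e^{-\nu x}$.

*Step 4: random energy.* Let $B=\lfloor e^{-\nu\mathcal E(A)}/\omega\rfloor$, so that $H(B)\le\log(1+1/\omega)$. Given $B=b\ge1$, both $\mathcal E(A)$ and its conditional mean lie in a bounded interval on which $\psi^k$ varies by $O(\omega)$. Given $B=0$, we have $\psi(\mathcal E(A))^k=O(\omega)$. Apply (14) to the conditional laws with $b\ge1$, and use (1) and (11). This gives
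$$\mathsf I(A)\ge G(d)\big[\mathbb E[\psi(\mathcal E(A))^k]-O(\omega)\big].$$
Jensen's inequality, (13) and (12) now yield
$$\mathsf I(A)\ge G(d)\Big[\frac{1-\beta}{M(d)}-O(\omega)\Big]\ge(1-O(\omega))\,\Gamma .$$

*Step 5: attack construction.* Now let $d$ attain (10). If $d=0$, use (2). Otherwise take $w$ from Lemma 1 and, for a constant $C_1$ chosen below, set
$$d'=(1-C_1\omega)d,\qquad w_i'=\min\{w_i,\omega\},\qquad u'=2d'w'.$$
The two bounds on $-xf_i'(x)$ in Lemma 1(b) give
$$F(u')\le\frac{G(d)+\frac12\sum_i\log^+(w_i/\omega)}{1-C_1\omega}\le\frac{G(d)+\omega^{-2}}{1-C_1\omega}.$$

Consider the Gaussian attack with profile $u'$. Give the operator additional independent coordinates, extending $w'$ by entries in $(0,\omega]$ until $\|w'\|^2=\frac12$, and extending $u'=2d'w'$ accordingly. This can only help detection.

The likelihood ratio test then thresholds a statistic distributed as $\sum w_i'U_i^2/(1+u_i')$ without attack and as $\sum w_i'U_i^2$ under attack. The variances are $1+O(\omega)$, and the means differ by at most $\sum w_i'u_i'=d'$. By Berry–Esseen, every test of level $\alpha$ misses with probability at least $\pi=M(d')-C_2\omega$, where $C_2$ does not depend on $C_1$.

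The slope of $M$ is bounded away from zero on $[0,\bar d]$, and $d'\le(1-C_1\omega)\bar d$. A large $C_1$ therefore ensures $\pi\ge1-\beta$. Use the profile $u'$ with probability $(1-\beta)/\pi$ and a blackout otherwise. This attack is admissible. By (1), (11) and $\pi\ge M(d)-C_2\omega$,
$$\mathsf I^\star\le\frac{1-\beta}{\pi}F(u')\le(1+O(\omega))\,\Gamma.\qquad∎$$

The converse uses a single randomized quadratic detector. The operator therefore obtains the guarantee $(1-O(\omega))\Gamma$ without knowing the attack distribution.

### B. Comparison with Gaussian Attacks

In [4], the likelihood ratio $L=dP_{Y+A}/dP_Y$ is compared with a fixed threshold $\tau$. The next result covers that convention as well.

**Corollary 1.** *Fix $\alpha,\beta$. Along every sequence of systems with $J\to\infty$,*
$$\frac{\mathsf I^\star}{J}\to\frac{1-\beta}{1-\alpha},\qquad\frac{\mathsf I_G^\star}{J}\to1.$$
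*If admissibility is replaced by $\mathbb P[L(Y+A)\ge\tau]\le\beta$ for a fixed $\tau>1$, the limits are $1-\beta$ and $1$.*

*Proof.* For every fixed $d\in(0,\bar d]$,
$$\frac{1-\beta}{1-\alpha}G(\bar d)\le\Gamma\le\frac{1-\beta}{M(d)}G(d).$$
Apply Theorem 1 and Lemma 1(c), and then let $d\downarrow0$. The Gaussian limit follows from Proposition 2 and Lemma 1(c).

Under the threshold constraint, every test of level $\alpha$ detects with probability at most $\beta+\tau\alpha$. Applying the first part and letting $\alpha\downarrow0$ gives both lower bounds.

For the upper bounds, use a blackout with probability $\epsilon<\beta$ and the profile (7) otherwise. The event $L\ge\tau$ requires one of the two component likelihood ratios to reach $\tau$. That of the blackout tends to zero pointwise. By (9), the other reaches $\tau$ with $P_Y$-probability at most $d/(2\tau-2)$. Using (9) again, the probability of detection is at most $\epsilon+d/2+d/(2\tau-2)+o(1)$, which is below $\beta$ for a small fixed $d$. The information is at most $(1-\epsilon)G(d)$ in the blackout limit. Let $J\to\infty$ and then $\epsilon\uparrow\beta$. For Gaussian attacks, take $\epsilon=0$. ∎

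By Proposition 2 and the monotonicity of $G(d)$ and $dG(d)$, the conditions $J\to\infty$ and $\mathsf I_G^\star\to\infty$ are equivalent. Under the convention of [4], the best Gaussian curve is thus flat to first order, whereas the optimal curve is the line $(1-\beta)J$. Moreover, the profile $u_i=\sqrt{2/p}$ shows that $J\le\frac p2\log(1+\sqrt{p/2})$, however accurate the sensors are.

## V. Attacks with a Small Probability of Detection

Theorem 1 keeps $\beta$ fixed. When $\beta$ approaches $\alpha$, blackouts are no longer the best use of the detection budget.

### A. Rare Bursts

A variable $W$ with mean $\mu$ and variance at most $v$ has $\mathbb E|W|\le\sqrt{\mu^2+v}$. Its positive and negative parts therefore satisfy
$$\mathbb EW^{\pm}\le\mu^\pm+\eta(\mu,v),\qquad\eta(\mu,v)=\min\Big\{\frac{\sqrt v}2,\frac v{4|\mu|}\Big\}.\tag{15}$$

**Lemma 3.** *Let $A'$ have finite second moments, and let $\ell=dP_{Z+A'}/dP_Z$. Then*
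$$\mathsf L^\star/\delta\ge\mathbb Eq(A')-\mathbb E\big(\log\ell(Z+A')-R\big)^+-\log2 .$$

*Proof.* Let $A$ equal the burst $A'$ with probability $\delta$ and zero otherwise. By (3) with $A_0=0$, its loss is at least $\delta\,\mathbb Eq(A')-D(P_{Z+A}\|P_Z)$. With $\bar\ell=1-\delta+\delta\ell$, this divergence equals
$$(1-\delta)\,\mathbb E\log\bar\ell(Z)+\delta\,\mathbb E\log\bar\ell(Z+A').$$
The first term is nonpositive by Jensen's inequality, and $\bar\ell\le2\max\{1,\delta\ell\}$. ∎

**Lemma 4.** *Let $Q$ be a positively weighted sum of independent $\chi_1^2$ variables, with mean $\bar Q$. Then $\mathbb P[\bar Q<Q\le\bar Q+1]\ge c_0/(1+\bar Q)$ for an absolute constant $c_0>0$.*

*Proof.* Let $W=Q-\bar Q$ have standard deviation $\varsigma\le\sqrt2\bar Q$. Since $\mathbb EW^4\le15\varsigma^4$, Hölder's inequality gives $(\mathbb E|W|)^2\ge\varsigma^2/15$. As $\mathbb EW^\pm=\frac12\mathbb E|W|$, Cauchy–Schwarz gives $\mathbb P[\pm W>0]\ge1/60$.

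Let $\Pi$ be the distribution function of $W$, and let $y=1+11\varsigma$. Chebyshev's inequality gives $\Pi(y)\ge120/121$. By log-concavity,
$$\Pi(1)-\Pi(0)\ge\Pi(0)\log\frac{\Pi(1)}{\Pi(0)}\ge\frac1{60y}\log\frac{120/121}{59/60}>0.\qquad∎$$

### B. The Optimal Information Loss

For $\Delta_1<\theta\le1$, let $\Lambda(\theta)=-\frac12\sum_i\log(1-\Delta_i/\theta)$. Define
$$\Theta=\min_{\Delta_1<\theta\le1}\theta\big(R+\Lambda(\theta)\big)-\tfrac12\operatorname{tr}\boldsymbol\Delta,\qquad\Psi=\max\{I_0,\Theta\}.\tag{16}$$

**Theorem 2.** *There is a constant $C$, depending only on $\alpha$, such that for every system and every $\delta\in(0,1)$,*
$$\Big|\frac{\mathsf L^\star}\delta-\Psi\Big|\le C\Big(1+\sqrt{R+\operatorname{tr}\boldsymbol\Delta}+\|s\|\Big).\tag{17}$$
*If $R\le\frac14\operatorname{tr}\boldsymbol\Delta$, then also*
$$0\le\frac{\mathsf L^\star}\delta-I_0\le C\Big(1+\frac{\|s\|^2}{I_0}\Big).\tag{18}$$

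*Proof.* With $x_i=\Delta_i/\theta$, the derivative of the objective in (16) is $R-r(\theta)$, where
$$r(\theta)=\frac12\sum_i\Big[\frac{x_i}{1-x_i}+\log(1-x_i)\Big]=\frac12\sum_i\sum_{l\ge2}\Big(1-\frac1l\Big)x_i^l.\tag{19}$$
The function $r$ decreases from $\infty$ to $r(1)=\frac12\sum_is_i-I_0$. The minimizer is therefore $\theta=1$ if $R\le r(1)$, and otherwise it solves $r(\theta)=R$. Fix this $\theta$ and let
$$A_\theta\sim\mathcal N\Big(0,\operatorname{diag}\frac{x_i}{1-x_i}\Big),\qquad \ell_\theta=\frac{dP_{Z+A_\theta}}{dP_Z}=e^{q/\theta-\Lambda(\theta)}.$$

*Step 1: attack construction.* By (2), it suffices to bound $\mathsf L^\star/\delta$ below in terms of $\Theta$.

Suppose first that $R\le r(1)$. Then $A_\theta\sim\mathcal N(0,\mathbf S)$ and $\Theta=R+I_0-\frac12\operatorname{tr}\boldsymbol\Delta$. The variable $\log\ell_\theta(Z+A_\theta)$ has mean $r(1)$ and variance $\|s\|^2/2$. Also $\mathbb Eq(A_\theta)=\frac12\sum_i(s_i-\Delta_i)$. Lemma 3 and (15) give
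$$\mathsf L^\star/\delta\ge\Theta-\|s\|/2-\log2 .$$

Suppose next that $R>r(1)$. The variable $Q=q(A_\theta)/\theta$ has mean $\bar Q=\frac12\sum_ix_i^2/(1-x_i)$. From (19),
$$R+\Lambda(\theta)=\bar Q+\tfrac12\sum_ix_i,\qquad\Theta=\theta\bar Q,\qquad\bar Q\le2R.$$
Let $A'$ be $A_\theta$ conditioned on $\bar Q<Q\le\bar Q+1$. Then $q(A')>\Theta$. By Lemma 4, its likelihood ratio satisfies $\ell\le\ell_\theta\,(1+2R)/c_0$.

Given $A'=a$, the variable $\log\ell_\theta(Z+a)-R$ has mean $q(a)/\theta-\bar Q\le1$. Its variance is
$$\sum_ix_i^2\big(\tfrac12+a_i^2\big)\le\bar Q+2(\bar Q+1)\le6R+2 .$$
Lemma 3 and (15) give $\mathsf L^\star/\delta\ge\Theta-C(1+\sqrt R)$.

*Step 2: a variational bound.* For the converse, let $p_Z,p_Y$ be the densities of $Z,Y$, and define
$$g_0(v,y)=\frac{p_Z(y-v)}{p_Y(y)},\qquad g_1(v,y)=g_0(v,y)\big(\delta\ell_\theta(y-v)\big)^\theta,$$
$$g_2(y)=\delta\exp\Big(\frac14\sum_i\Delta_i(\gamma_iy_i^2-2)\Big),\qquad g=\max\big\{g_0,\min(1,g_1),\min(1,g_2)\big\}.$$
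The three terms handle small, intermediate and very large injections. The last one also bounds $\log g$ below.

Since $t^\theta\le1+t$, we have both $g\le g_0+1$ and $g\le g_0(1+\delta\ell_\theta(y-v))+g_2$. As $\mathbb Eg_0(V,y)=1$, it follows that $\mathbb Eg(V,y)\le1+\varphi(y)$, where
$$\varphi(y)=\min\big\{1,\ \delta\,\mathbb E[g_0(V,y)\ell_\theta(y-V)]+g_2(y)\big\}.$$
This normalization error is itself a test. Its false alarm probability is at most
$$\delta\,\mathbb E\ell_\theta(Z)+\delta\prod_ie^{-\Delta_i/2}(1-\Delta_i/2)^{-1/2}\le2\delta .$$
By (5) and Lemma 2(c), every admissible attack satisfies
$$\mathsf I(A)\ge\mathbb E\log g(V,Y+A)-3\delta/\alpha.\tag{20}$$

*Step 3: a bound for each injection.* We claim that for every $a\in\mathbb R^p$,
$$I_0-\mathbb E\log g(V,Y+a)\le\min\{q(a),\bar\Psi\},\tag{21}$$
where $\bar\Psi=\Psi+1+\eta(I_0-\Theta,\ 8R+3\operatorname{tr}\boldsymbol\Delta)$. The first bound holds because $\mathbb E\log g_0(V,Y+a)=I_0-q(a)$. For the second, put $\rho=\sum_i\gamma_i\Delta_ia_i^2$ and distinguish two cases.

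Suppose that $\rho\le8R+2\operatorname{tr}\boldsymbol\Delta$. Substitution gives
$$\log g_1(V,Y+a)=I_0-\Theta+\sum_i\Big[\tfrac12(\gamma_iV_i^2-\Delta_i)+\gamma_iV_i(Z_i+a_i)\Big].$$
The mean is $I_0-\Theta$, whatever $a$ is. The variance is
$$\sum_i\big(\tfrac12\Delta_i^2+\gamma_i\Delta_i\big)+\rho\le8R+3\operatorname{tr}\boldsymbol\Delta.$$
Since $\log g\ge-(\log g_1)^-$, (15) gives the claim.

Suppose that $\rho>8R+2\operatorname{tr}\boldsymbol\Delta$. Then $\log g_2(Y+a)$ has mean $\frac14(\rho-\operatorname{tr}\boldsymbol\Delta)-R\ge\rho/8$. Its variance is at most $\frac18\operatorname{tr}\boldsymbol\Delta+\frac14\rho\le5\rho/16$. By (15), $\mathbb E\log g\ge-5/8$. This proves (21).

*Step 4: averaging.* Lemma 2(b) with $w=s/(\sqrt2\|s\|)$ gives $\mathbb E[1-e^{-c_1q(A)}]\le\delta$, where $c_1=\sqrt2c/\|s\|$. By concavity,
$$\min\{q,\bar\Psi\}\le\bar\Psi\,\frac{1-e^{-c_1q}}{1-e^{-c_1\bar\Psi}}.$$
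Combine this with (20), (21) and $t/(1-e^{-t})\le t+\min\{1,2/t\}$ to obtain
$$\frac{\mathsf L^\star}\delta\le\bar\Psi+\min\Big\{\frac1{c_1},\frac2{c_1^2\bar\Psi}\Big\}+\frac3\alpha .$$
This completes (17). If $R\le\frac14\operatorname{tr}\boldsymbol\Delta$, evaluating (16) at $\theta=1$ gives $I_0-\Theta\ge\frac14\operatorname{tr}\boldsymbol\Delta$. Hence $I_0\le\bar\Psi\le I_0+6$, and (18) follows using (2). ∎

Since $\theta\Lambda(\theta)\ge\frac12\operatorname{tr}\boldsymbol\Delta$, we have $\Psi\ge\max\{I_0,\Delta_1R\}$. If $s_1$ lies in a fixed compact subset of $(0,\infty)$, then $\operatorname{tr}\boldsymbol\Delta$ and $\|s\|^2$ are $O(I_0)$. In that case
$$\mathsf L^\star=\delta\Psi\,\big(1+O(\Psi^{-1/2})\big)$$
uniformly in $p$ and $\delta$. When $\frac12\operatorname{tr}\boldsymbol\Delta<r(1)$, there are three phases.

| Range of $R=\log(1/\delta)$ | $\Psi$ | Burst, used with probability $\delta$ |
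|---|---|---|
| $R\le\frac12\operatorname{tr}\boldsymbol\Delta$ | $I_0$ | blackout |
| $\frac12\operatorname{tr}\boldsymbol\Delta<R\le r(1)$ | $I_0+R-\frac12\operatorname{tr}\boldsymbol\Delta$ | $\mathcal N(0,\mathbf H\boldsymbol\Sigma_{XX}\mathbf H^{\mathsf T})$, the attack of [3] |
| $R>r(1)$ | $\mathbb Eq(A_\theta)$, with $r(\theta)=R$ | $A_\theta$ conditioned on a thin shell |

Otherwise the middle phase is absent, and the other two meet where $\Theta=I_0$.

**Corollary 2.** *(a) For a fixed system and fixed $\alpha$, as $\delta\to0$,*
$$\mathsf L^\star=\frac{s_1}{1+s_1}\,\delta\log\frac1\delta+O\Big(\delta\sqrt{\log\tfrac1\delta}\Big),\qquad\mathsf L_G^\star=O(\delta).$$
*(b) For fixed $\alpha,\beta,\bar s$, uniformly over systems with $s_1\le\bar s$,*
$$\mathsf L^\star=\delta I_0+O(1),\qquad\mathsf L_G^\star=O(\sqrt{I_0}).$$

*Proof.* For (a), the choice $\theta=\Delta_1+1/R$ shows that $\Delta_1R\le\Psi\le\Delta_1R+O(\log R)$, and (17) applies. For (b), note that $\|s\|^2=O(I_0)$. If $\operatorname{tr}\boldsymbol\Delta\ge4R$, use (18). Otherwise $\mathsf L^\star\le I_0\le\frac12(1+\bar s)\operatorname{tr}\boldsymbol\Delta=O(1)$. Both Gaussian bounds follow from Proposition 2. ∎

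### C. Order of the Loss at Arbitrarily High SNR

The term $\|s\|$ in (17) can dominate at high SNR. The following result remains informative there.

**Theorem 3.** *There is a constant $C$, depending only on $\alpha$, such that whenever $s_1\ge1$ and $\delta\le\frac12$,*
$$\frac1C\le\frac{\mathsf L^\star}{[I_0-G(\delta)]+\delta I_0+\delta\log(1/\delta)}\le C.$$

*Proof.* For the lower bound, each term of the denominator is treated separately. Proposition 2 and convexity of $F$ give
$$\mathsf L^\star\ge I_0-G((1-\alpha)\delta)\ge(1-\alpha)[I_0-G(\delta)].$$
By (2), $\mathsf L^\star\ge\delta I_0\ge\delta/3$. For the burst $A'=(\sqrt R,0,\dots,0)$, the variable $\log\ell(Z+A')-R$ has mean $-R/2$ and variance $R$. Lemma 3 and (15) give $\mathsf L^\star\ge\delta(R/4-2)$, and hence $\delta R\le28\,\mathsf L^\star$.

For the upper bound, take $w$ from Lemma 1 at $d=\delta$. Lemma 2(b) gives $\mathbb E\min\{1,\mathcal E_w(A)\}\le C'\delta$, with $C'=1/(1-e^{-c})$. Let $B$ be the indicator of $\mathcal E_w(A)>1$. Then both $\mathbb P[B=1]$ and $\mathbb E[\mathcal E_w(A);B=0]$ are at most $C'\delta$, and $H(B)\le C'\delta(1+R)$.

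Lemma 1(a) implies $F(v)\ge G(\delta)-|G'(\delta)|(w^{\mathsf T}v-\delta)$. Apply this and (4) conditionally on $B=0$. By (1),
$$\mathsf I(A)\ge G(\delta)-C'\delta\big(I_0+|G'(\delta)|+1+R\big).$$
The same tangent bound at $v=0$ gives $\delta|G'(\delta)|\le I_0-G(\delta)$. Since $R\ge\log2$, the result follows. ∎

Under these assumptions, one of three elementary attacks is always optimal up to a constant factor: a weak Gaussian attack, a blackout, or a rare spike on the strongest mode.

## VI. Numerical Example

Let $p=117$, $s_i=10$ for all $i$, $\alpha=0.05$ and $\beta=0.5$, so that $I_0\approx140$ nats. The Gaussian attack with constant profile $u$ is missed with probability $\mathbb P[\chi^2_{117}\le t/(1+u)]$, where $t\approx143.2$. The values below use (1), (4) and the Wilson–Hilferty approximation of the chi-squared distribution. They illustrate the formulas and are not simulations of an IEEE test system.

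| Attack | Information left (nats) |
|---|---|
| Attack of the form in [4], with $u\approx0.23$ | 78 |
| Blackout with probability $\delta\approx0.47$ | 74 |
| $u=0.1$ with probability about $0.62$, blackout otherwise | 63 |

Formula (10) gives $\Gamma\approx63$. At this size, combining the two mechanisms improves clearly on either one.

## VII. Conclusions

For state-independent attacks on linear Gaussian state estimation, constraining the probability of detection in place of the KL divergence changes both the optimal attack and the order of the loss. Gaussian attacks are never optimal. Intermittent attacks attain the sharp asymptotics for large systems, and for fixed systems as $\beta\downarrow\alpha$. As in [4], both objectives are averaged over the attacker's randomness, so an individual blackout is conspicuous and is paid for in the detection budget. The exact optimizer for a fixed system, and the trade-off under a power limit, remain open.

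## References

[1] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *Proc. ACM CCS*, 2009.

[2] O. Kosut, L. Jia, R. J. Thomas, and L. Tong, "Malicious data attacks on the smart grid," *IEEE Trans. Smart Grid*, vol. 2, no. 4, 2011.

[3] K. Sun, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Information-theoretic attacks in the smart grid," arXiv:1708.07810.

[4] K. Sun, I. Esnaola, S. M. Perlaza, and H. V. Poor, "Stealth attacks on the smart grid," arXiv:1808.04184.

[5] K. Sun, I. Esnaola, A. M. Tulino, and H. V. Poor, "Learning requirements for stealth attacks," arXiv:1902.08222.

[6] X. Ye, I. Esnaola, S. M. Perlaza, and R. F. Harrison, "Stealth data injection attacks with sparsity constraints," arXiv:2201.00065.

[7] "Decentralized stealth attacks on cyber-physical systems," arXiv:2505.07029.

[8] C.-Z. Bai, F. Pasqualetti, and V. Gupta, "Data-injection attacks in stochastic control systems: Detectability and performance tradeoffs," arXiv:1704.00748.

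[9] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

[10] M. Tahmasbi and M. R. Bloch, "First and second order asymptotics in covert communication," arXiv:1703.01362.

[11] S. Yan, Y. Cong, S. V. Hanly, and X. Zhou, "Gaussian signalling for covert communications," arXiv:1807.00719.

[12] N. Hashemi, C. Murguia, and J. Ruths, "A comparison of stealthy sensor attacks on control systems," arXiv:1710.02597.

[13] S. Bayram, N. D. Vanli, B. Dulek, I. Sezer, and S. Gezici, "Optimum power allocation for average power constrained jammers in the presence of non-Gaussian noise," *IEEE Commun. Lett.*, vol. 16, no. 8, 2012.

[14] S. Verdú, "Spectral efficiency in the wideband regime," *IEEE Trans. Inf. Theory*, vol. 48, no. 6, 2002.

[15] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

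[16] M. D. Donsker and S. R. S. Varadhan, "Asymptotic evaluation of certain Markov process expectations for large time, IV," *Comm. Pure Appl. Math.*, vol. 36, 1983.

[17] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed., Wiley, 1971.

[18] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.
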